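# Counterexamples to universal counting statistics for noninteracting fermions in central potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smith, Le Doussal, Majumdar and Schehr conjectured universal area laws for the ground state of $N$ noninteracting fermions in any smooth central potential. These laws concern the higher cumulants of the particle number in a centered ball, and the entanglement entropy once its variance term is removed. We disprove them in every dimension $d\ge2$. They fail, along a sequence of particle numbers and radii, for a single smooth, increasing, finely tuned trap of quadratic growth. The cause is simultaneous resonant tunnelling in a positive fraction of the angular momentum sectors. In a second smooth trap, again along a sequence, the variance and the entropy exceed $N^{(d-1)/d}\log N$ by a power of $N$. In the narrower limit $\hbar\to0$ at fixed shape, the conjectures fail for an explicit Lipschitz potential, and no rate of convergence holds for all smooth shapes. We do not decide whether they hold, without a rate, for each fixed smooth shape.

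---

The counting statistics of a Fermi gas is the law of the number of particles in a given region. Without interactions, it determines the Rényi entanglement entropies $S_q$ of the region [2]. In the ground state of a uniform gas, both the variance and $S_q$ scale as the area of the boundary times a logarithm [3]. Cold atoms are held in traps, so one wants to know how much of this picture is independent of the trap.

Smith, Le Doussal, Majumdar and Schehr [1] studied this for $\hat H=-\frac12\Delta+V(r)$ and the number $\mathcal N_R$ of fermions in the ball $r<R$. Let $\mu$ be the Fermi energy, $k_F(r)=\sqrt{2(\mu-V(r))}$ and $\ell_c=Rk_F(R)\gg1$. Assuming that each radial problem has at most two turning points, they derived

$$\mathrm{Var}\,\mathcal N_R=\ell_c^{d-1}\Big[\frac{\log \ell_c}{\pi^2\Gamma(d)}+B+o(1)\Big],\tag{1}$$

where $B$ is determined by the classical motion at the Fermi energy. For several radial wells, they argued that only the well containing $R$ contributes. For every smooth central potential, they conjectured that

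$$\langle \mathcal N_R^{2p}\rangle^c=\frac{\ell_c^{d-1}}{\Gamma(d)}\,(\kappa_{2p}+o(1)),\qquad p\ge2,\tag{2}$$

$$S_q-\frac{\pi^2}{6}\Big(1+\frac1q\Big)\mathrm{Var}\,\mathcal N_R=\frac{\ell_c^{d-1}}{\Gamma(d)}\,(\tilde E_q+o(1)),\tag{3}$$

with universal constants $\kappa_{2p}$ and $\tilde E_q$.

The leading order has since been proved for a fixed smooth shape, that is, for $V=v/\hbar^2$ with $\hbar\to0$. Deleporte and Lambert [4] obtained the variance up to $O(\hbar^{1-d})$. Ma and Zheng [5] obtained the leading term of every $S_q$, and list the order $\hbar^{1-d}$ as a further question. In $d=1$, a Fermi level inside a tunnelling doublet was singled out as an exceptional case in [6]. In $d\ge2$, however, one such doublet has multiplicity $O(\hbar^{2-d})$ and is invisible in (1)–(3).

In this Letter we make a positive fraction of all angular sectors resonate at once, in strictly increasing traps with $R$ in the bulk. The resonant sectors have $\ell>\ell_c$, and are among those discarded in the derivation of (1)–(3).

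To state the results, fix $d\ge2$. Take orbitals that are radial functions times spherical harmonics, order them by energy (breaking ties arbitrarily), and fill the first $N$. Define

$$\mathbb A_N=\big(\langle\psi_i,\mathbf 1_{r<R}\,\psi_j\rangle\big)_{i,j\le N},\qquad F_f(N)=\mathrm{Tr}\,f(\mathbb A_N).$$

Throughout, $f$ is any Hölder continuous, absolutely continuous function on $[0,1]$ with $f(0)=f(1)=0$. Every cumulant of order at least two and every $S_q$, $q>0$, has this form [2]. The value $f(\frac12)$ is $\frac14$ for the variance, $-\frac18$ for the fourth cumulant and $\log2$ for $S_q$.

The first example is explicit and has a fixed shape.

**Theorem 1 (a Lipschitz shape).** *Fix $a\ge2$ and $R=3/2$. Let*

$$v(r)=-\frac{2c^2}{(r^2+c^2)^2},\qquad c=e^{-a}\ \ (r\le1),\qquad c=e^{a}\ \ (1\le r\le e^{4a}),$$

*and continue $v$ smoothly so that $v$ and $r^2v$ increase to $+\infty$. Let $V=\nu(\nu+1)v$ with $\nu\in\frac d2+\mathbb N$. Let $N$ and $N'$ count the levels up to the energies $-\nu^{-3}/2$ and $0$. Then*

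$$\limsup_{\nu\to\infty}\left|\frac{F_f(N')-F_f(N)}{2\nu^{d-1}/\Gamma(d)}-f(\tfrac12)\right|\le5\Big(\frac{2}{\cosh a}\Big)^{d-1}\int_0^1|f'|.$$

Both ground states are unique, and their values of $\ell_c\asymp\nu$ agree up to $O(1)$. For large $a$, therefore, (2) with $p=2$ cannot hold for both. Nor can (3), unless $\log 2=\frac{\pi^2}{24}(1+\frac1q)$, which happens only at $q\approx1.46$.

This potential has a kink at $r=1$. The main result removes the kink and makes the effect arbitrarily large.

**Theorem 2 (smooth potentials).** *Fix $0<\alpha<1/2$ and $R=1$. For all $\nu$ in an unbounded set and every integer $1\le K\le\nu^\alpha$, there are a smooth, strictly increasing, confining central potential $V$ and integers*

$$N\asymp K\nu^d,\qquad M=\frac{2K\nu^{d-1}}{\Gamma(d)}\Big[1-\big(\tfrac7{16}\big)^{\frac{d-1}2}+o(1)\Big],$$

*such that, uniformly for $0\le n\le2M$,*

$$F_f(N+n)=F_f(N)+\min(n,2M-n)\,f(\tfrac12)+O(e^{-c\sqrt\nu}),\tag{4}$$

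*where $c>0$ may depend on $f$. Moreover:*

*(i) All these states have $\ell_c=\nu/2+O(1)$. The ground state is unique for $n=0,M,2M$.*

*(ii) The potential varies slowly: $|(r\partial_r)^j(r^2k_F^2)|\le C_j\nu^2$ throughout the gas of $N+M$ particles, for all $j\ge0$ and uniformly in $K$.*

*(iii) For fixed $K$, $V/\nu(\nu+1)$ differs from a fixed smooth shape by $O(\nu^{-\infty})$ in every $C^j$ norm.*

Thus $M$ consecutive fermions each add $\log 2$ to every entropy and $\frac14$ to the variance. This is optimal, since adding one orbital to a Slater determinant can never add more (Sec. I).

For fixed $K$, the errors in (2) with $p=2$ and in (3) with $q=1$ are at least $cK\nu^{d-1}$ for one of the states $N$ and $N+M$. By (4), they can be $o(\nu^{d-1})$ only for a vanishing fraction of the values of $n$. Likewise, no single $B$ in (1) serves both states. For $K\gg\log\nu$, the state $N+M$ has variance at least $M/4-o(1)$, which contradicts even the leading term of (1).

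The dependence of $V$ on $\nu$ can be removed in the setting $\hbar=1$, $N\to\infty$ of [1].

**Theorem 3 (a single trap).**

*(a) For every $B_0>0$ there are $B_1\ge B_0$ and a smooth central potential, with $V'(r)\ge cr$ and $|V^{(j)}(r)|\le C_j(1+r)^{2-j}$, having the following property. Along a sequence of radii $R_i$ there are unique ground states with $N_i<N_i'$ particles, whose values of $\ell_c\to\infty$ agree up to $O(1)$, and*

$$F_f(N_i')-F_f(N_i)=\big(B_1f(\tfrac12)+o(1)\big)\,\ell_c^{d-1}.$$

*(b) For every $0<\alpha<1/2$ there is a smooth, strictly increasing, confining central potential for which, along a sequence of radii and unique ground states with $\ell_c\to\infty$,*

$$\mathrm{Var}\,\mathcal N_R,\ S_q\ \ge\ c\,\ell_c^{\,d-1+\alpha}\asymp N^{1-\frac1{d+\alpha}}.$$

For fixed smooth shapes we obtain a lower bound on the error.

**Theorem 4 (no rate).** *Let $\omega(\hbar)>0$ tend to zero with $\hbar$, and let $R=1$. There are a smooth, strictly increasing, confining shape $v$ and a sequence $\hbar\to0$ along which $V=v/\hbar^2$ has unique ground states with $N$ and $N+M$ particles, both with $\ell_c=\hbar^{-1}+O(1)$, such that*

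$$M\ge\omega(\hbar)\,\hbar^{1-d},\qquad F_f(N+M)-F_f(N)=Mf(\tfrac12)+o(1).$$

Applying this to $\max(\sqrt\omega,\sqrt\hbar)$ shows that the $o(1)$ in (2) and (3) cannot be replaced by any prescribed rate $O(\omega)$ valid for all smooth shapes.

The mechanism is as follows. In the variable $x=\log r$, a level at the Fermi energy in sector $\ell$ is a bound state of $-\partial_x^2-(rk_F)^2$ with eigenvalue $-(\ell+\frac d2-1)^2$. The well $-\nu(\nu+1)\operatorname{sech}^2x$ has exactly these eigenvalues. This is the degeneracy of Maxwell's fish-eye studied by Demkov and Ostrovsky [7]. The function $rk_F(r)$ can have many such humps even when $V$ is increasing. Two humps give Theorem 1.

Smoothing the junctions shifts the levels by more than their splitting. We undo all these shifts at once, using the biorthogonality of products of solutions from inverse spectral theory [8]. We then space $2K$ wells so that their tunnelling matrix [9] is a rainbow chain [10] in every resonant sector. This gives $K$ Bell pairs per spherical harmonic. Tuning tunnelling by small perturbations, and then passing to a fixed potential, has a parallel in recent work on magnetic double wells [11].

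To conclude, smoothness, monotonicity and slow variation of a central trap do not imply (1)–(3). A nonresonance hypothesis is needed. Our examples are exponentially fine-tuned ground states. They do not contradict the formulas of [1] under the two-turning-point assumption, or the theorems of [4,5]. For bounded $K$ we compute differences between states and not the two values separately. We also leave open whether (2) and (3), with no rate, can fail for a fixed $C^\infty$ shape.

---

# Supplementary Material

## I. Generalities

Put $x=\log(r/r_0)$, with $r_0=1$ in Sec. II and $r_0=R$ afterwards. For $\psi=r^{1-d/2}u(x)Y_\ell$, the equation $\hat H\psi=E\psi$ becomes $h_mu=zu$, where

$$h_m=e^{-2x}L_m,\qquad L_m=-\partial_x^2+m^2+W,\qquad W=2r^2(V-\mu),$$

$$m=\ell+\tfrac d2-1,\qquad z=2r_0^2(E-\mu).$$

The operator $h_m$ is self-adjoint on $L^2(e^{2x}dx)$, with quadratic form $\int u'^2+(m^2+W)u^2$, and has simple eigenvalues. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for this space, and $\|\cdot\|_2$ for the norm of $L^2(dx)$.

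Sector $m$ has multiplicity $g_d(\ell)$, and $\sum_{m\le y}g_d(\ell)\sim2y^{d-1}/\Gamma(d)$. The matrix $\mathbb A_N$ has one block for each spherical harmonic [1]. We use four elementary facts.

**(A) Adding an orbital.** The eigenvalues of $\mathbb A_N$ and $\mathbb A_{N+1}$ interlace. Hence $F_f(N+1)-F_f(N)$ is the integral of $f'$ over a subset of $[0,1]$, and its modulus is at most $\int|f'|$. If $f$ increases on $[0,\frac12]$ and decreases on $[\frac12,1]$, the increment is at most $f(\frac12)$.

**(B) Agmon decay.** Suppose $u''=Qu$ with $Q\ge\gamma^2\ge1$ on a bounded interval $I$. The $H^1$ norm of $u$ over the points at distance at least $\delta$ from $\partial I$ is at most $C_\delta e^{-\gamma\delta/2}\|u\|_{L^2(I)}$. On a half-line, the decaying solution satisfies $|u'/u|\ge\gamma$.

**(C) Quasimodes.** If $\Pi$ is the spectral projector of $h$ on $[-g,g]$, the spectral theorem gives

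$$\|(1-\Pi)e\|\le\frac{\|he\|}{g},\qquad|\langle\Pi e,h\Pi e'\rangle-\langle e,he'\rangle|\le\frac{\|he\|\,\|he'\|}{g}.$$

**(D) Choice of the Fermi energy.** In our examples, $-W/\nu^2$ is uniformly smooth and positive near $r=R$. In the sector $\ell=0$, the function $\exp(i\int\sqrt{ze^{2x}-m^2-W})$, cut off near $R$, is a quasimode with error $O(\nu)$ for every $|z|\le c\nu^2$. So there are eigenvalues in both $[-C\nu,-\nu]$ and $[\nu,C\nu]$. Placing the Fermi energy anywhere between the last filled and the first empty level therefore changes $\ell_c$ by only $O(1)$.

## II. Two fish-eyes: proof of Theorem 1

Take $\mu=0$, $\Lambda^2=\nu(\nu+1)$, $\sigma=\operatorname{sech}a$ and $g=\nu^{-3}$. Constants may depend on $v$. We have

$$W=-\Lambda^2\operatorname{sech}^2(|x|-a)\quad\text{for }x\le4a.$$

Also, $W$ increases on $[a,\infty)$, and $W\ge\Lambda^2e^{2x}$ beyond some fixed $x_1$. We must find the levels with $-g<z\le0$. There are none for $m\ge\nu+1$, since then $m^2+W>0$.

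**Sectors $2\sigma\nu\le m\le\nu$.** The eigenvalues of $-\partial^2-\Lambda^2\operatorname{sech}^2$ are $-(\nu-n)^2$ for integers $0\le n<\nu$ [7]. So $-m^2$ is an eigenvalue, at distance at least $\sigma\nu$ from the rest of the spectrum. Let $\phi$ be its real normalized eigenfunction, which is even or odd.

For $|y|\ge a-\frac12$ we have $\operatorname{sech}^2y\le e\sigma^2$, hence $m^2-\Lambda^2\operatorname{sech}^2y\ge\sigma^2\nu^2$. By (B), $|\phi'/\phi|\ge\sigma\nu$ there. In particular, $\phi(a)\ne0$ and $\phi'(a)$ are exponentially small.

Set $\phi_\pm=\phi(x\mp a)$ and $W_\pm=-\Lambda^2\operatorname{sech}^2(x\mp a)$. Let $\xi$ be a smooth cutoff equal to $1$ for $x\le3a$ and $0$ for $x\ge4a$. Put $e_\pm=\xi\phi_\pm/\|\xi\phi_\pm\|$, where the denominators are $\asymp1$. Up to exponentially small errors, $e_-$ lives in $r<3/2$ and $e_+$ in $r>3/2$, because $\log\frac32<\frac12$.

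Let $\Pi$ be the spectral projector on $|z|\le\delta\nu$, and let $u$ be a normalized eigenfunction in its range. By (B), $u$ is exponentially small outside the two intervals $|x\mp a|\le a-\frac14$. Cutting it off around each interval gives functions $u_\pm$ with

$$\|(-\partial^2+W_\pm+m^2)u_\pm\|_2\le C\delta\nu.$$

Hence $u$ lies within $C'\delta$ of the span of $e_\pm$. Three orthonormal vectors cannot all lie within $\frac12$ of a plane. So $\operatorname{rank}\Pi\le2$ for a small fixed $\delta$.

For $x\le4a$ we have $L_m\phi_+=(W-W_+)\phi_+$. This vanishes for $x>0$ and is bounded by $C\nu^2|x\phi(a)|e^{-\sigma\nu|x|}$ for $x<0$. The mirror statement holds for $\phi_-$, and the cutoff terms are exponentially smaller. Thus

$$\|h_me_\pm\|^2=O(\nu\phi(a)^2),\qquad\langle e_\pm,h_me_\pm\rangle=O(\phi(a)^2).$$

Up to normalization and cutoff terms, the off-diagonal element is

$$\int_{-\infty}^0\phi_-(W_--W_+)\phi_+=(\phi_-'\phi_+-\phi_-\phi_+')(0)=\pm2\phi(a)\phi'(a).$$

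Its modulus is at least $2\sigma\nu\phi(a)^2$, while the correction in (C) is $O(\phi(a)^2)$. So $\Pi$ has rank two. Its two eigenvalues are exponentially small and of opposite signs, with eigenfunctions $(e_+\pm e_-)/\sqrt2+o(1)$.

Exactly one orbital $u$ is therefore added per spherical harmonic. The vector $\mathbf 1_{r<R}u$ is exponentially close to a multiple of $e_-$, hence to the range of $\Pi$. Its overlaps with the previously filled orbitals are thus exponentially small, and its squared norm is $\frac12+o(1)$. The matrices have polynomial size and $f$ is Hölder continuous. So this orbital adds $f(\frac12)+o(1)$ to $F_f$, uniformly in $m$.

**Sectors $m<2\sigma\nu$.** We show that each has at most four eigenvalues in $[-g,g]$. Otherwise there is a real $u$ with $\|u\|=1$, $\|h_mu\|\le g$ and $u=u'=0$ at both $x=\pm a$.

Put $p=-m^2-W$. Each point with $p>0$ lies below $x_1$, and is reached from $a$ or $-a$ along an interval on which $p$ decreases. Along that interval, $(u'^2+pu^2)^{1/2}$ grows at rate at most $|L_mu|$. By Cauchy–Schwarz, $\int_{-\infty}^{x_1}|L_mu|\le Cg$. Hence $|u|\le Cg(1+|x|)$ wherever $p>0$.

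Let $p_\pm=\max(\pm p,0)$. Since $p_+\le C\nu^2e^{-2|x|}$, we obtain

$$\int u'^2+p_-u^2=\langle u,h_mu\rangle+\int p_+u^2\le g+C\nu^2g^2\le2g.$$

This gives $u(x)^2\le2g|x-a|$. Since $p_-\ge e^{2x}$ for $x\ge x_1$, it follows that $\|u\|^2\le Cg$, a contradiction.

**Summation.** In units of $2\nu^{d-1}/\Gamma(d)$, the first group of sectors adds $1-(2\sigma)^{d-1}+o(1)$ orbitals. The second adds at most $4(2\sigma)^{d-1}+o(1)$. Applying (A) to the second group and using $|f(\frac12)|\le\int|f'|$ proves the theorem. ∎

## III. Tuning a single well

Fix a smooth convex function $G$ equal to $\max(t,0)$ for $|t|\ge\frac15$. Fix an integer $k\ge1$ and $\sigma\in[\frac12,1)$, and set

$$t(x)=1-\frac{\tanh^2(x/k)}{1-\sigma^2},\qquad w(x)=\sigma^2+(1-\sigma^2)G(t(x)).$$

Fix $b>0$ with $t(b/2)\le-\frac15$. The function $w$ is even and nonincreasing in $|x|$. It equals $\operatorname{sech}^2(x/k)$ where $t\ge\frac15$, and $\sigma^2$ for $|x|\ge b/2$. Since $0\le G'\le1$ and $G(t)\ge t$, it satisfies $|w'|<2w$.

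For $\nu\in\frac d2+\mathbb N$, define

$$\Lambda^2=\nu(\nu+1/k),\qquad\ell_c=\sigma\Lambda,\qquad\gamma_*^2=\Lambda^2-\ell_c^2,\qquad U_0=-\gamma_*^2\,G(t(x)).$$

Keep only those $\nu$ with $\operatorname{dist}(\ell_c,\nu+\mathbb Z)\ge(1-\sigma)/3$. At least one of any two consecutive large values qualifies, since $\nu-\ell_c$ increases by $1-\sigma+o(1)$ at each step. For these $\nu$, every sector has $|m^2-\ell_c^2|\ge c_1\nu$ with a fixed $c_1>0$.

For $m>\ell_c$ put $\gamma_m=\sqrt{m^2-\ell_c^2}$. Call $m$ *resonant* if $m\le\nu$ and $\gamma_m\ge\gamma_*/2$.

Fix $\alpha<\alpha'<\frac12$ and let $\eta=\exp(-\nu^{\alpha'})$. A quantity is *negligible* if it is $O(e^{-c\sqrt\nu})$ for some $c>0$. Constants may depend on the fixed parameters, and $\nu$ is always large.

**Lemma 1.** *There is an even $U\in C_c^\infty(-b,b)$, with $\|U-U_0\|_{C^j}\le\nu^{C_j}\eta$ for all $j$, such that $T=-\partial^2+U$ has the following properties for $m>\ell_c$.*

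*(a) If $m$ is resonant, $-\gamma_m^2$ is an eigenvalue of $T$, at distance at least $c\nu^{-2}$ from the rest of the spectrum.*

*(b) Otherwise, $-\gamma_m^2$ is at distance at least $\eta$ from the spectrum.*

*Proof.* Let $T_0=-\partial^2+U_0$.

**Approximate eigenvalues.** The operator $-\partial^2-\gamma_*^2t(x)$ has the eigenvalues $\ell_c^2-(\nu-n/k)^2$, which include every resonant $-\gamma_m^2$. The corresponding classically allowed regions lie in $\{t\ge\frac14\}$, while $U_0$ differs from $-\gamma_*^2t$ only on $\{t\le\frac15\}$. By (B), $T_0$ has an eigenvalue within $O(e^{-c\nu})$ of each resonant $-\gamma_m^2$.

**Polynomial bounds.** Let $\lambda\le-1$ be an eigenvalue of $T_0$. Let $y_1,y_2$ be the even and odd solutions at this energy, with $y_1(0)=y_2'(0)=1$. The function $p=\lambda-U_0$ is nonincreasing on $[0,\infty)$ and changes sign at some $x_t<b/2$. For either solution, $y'^2+py^2$ is nonincreasing. So both solutions are $O(\nu)$ on $[0,x_t]$.

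One of them, $y$, is the eigenfunction. On $[x_t,\infty)$, $|y|$ is positive and nonincreasing, and beyond $b/2$ it decays at rate at least $1$. Hence $\|y\|_2\le C\nu$. The other solution satisfies $(\tilde y/y)'=\pm y^{-2}$. Therefore the product $P=y_1y_2$ obeys

$$|P(x)|\le|P(x_t)|+x-x_t\qquad(x\ge x_t),$$

and $P=O(\nu^2)$ on $[-b,b]$. The equation $P'''=4(U_0-\lambda)P'+2U_0'P$ and interpolation give $P^{(j)}=O(\nu^{j+2})$ there. These bounds extend to $\mathbb R$, since for $|x|\ge b/2$ the product is a constant plus a decaying exponential.

Consecutive eigenvalues $\lambda<\lambda'\le-1$ have eigenfunctions $y,\hat y$ of opposite parity. Their Wronskian at $0$ gives $1=(\lambda'-\lambda)\,|\int_0^\infty y\hat y|$, so $\lambda'-\lambda\ge c\nu^{-2}$.

**Dual functions.** Let $\lambda_i$ be the eigenvalues below $-c_1\nu/2$. There are polynomially many. Let $\psi_i$ be their normalized eigenfunctions and $P_i$ the corresponding products. Write $[u,y]=uy'-u'y$. With $y_1,y_2$ taken at $\lambda_j$, integration by parts gives

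$$2\int P_j'\psi_i^2=\int\big(\psi_iy_2[\psi_i,y_1]+\psi_iy_1[\psi_i,y_2]\big).$$

For $i\ne j$, the integrand is $([\psi_i,y_1][\psi_i,y_2])'/(\lambda_i-\lambda_j)$ and the integral vanishes. For $i=j$, the integral is $\pm1$.

Take an even $\chi\in C_c^\infty(-b,b)$ equal to $1$ on $|x|\le3b/4$, and put $\Phi_j=\pm2\chi P_j'$ with that sign. Each $\psi_i$ decays at rate at least $c\sqrt\nu$ beyond $b/2$. So $\int\Phi_j\psi_i^2-\delta_{ij}$ is negligible.

**Fixed point.** For $\max_j|s_j|\le2\eta$, let $\lambda_i(s)$ be the eigenvalues of $T_0+\sum s_j\Phi_j$. The perturbation has norm at most $\nu^C\eta$, and the gaps are at least $c\nu^{-2}$. First-order perturbation theory, with remainder $O(\nu^C\eta^2)$, gives uniformly

$$\lambda_i(s)=\lambda_i+s_i+o(\eta).$$

Choose targets with $|\lambda_i^*-\lambda_i|\le\eta$ as follows. If $\lambda_i$ is one of the eigenvalues found in the first step, take the resonant value $-\gamma_m^2$. Otherwise, take a value at distance at least $\eta$ from every $-\gamma_m^2$.

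The continuous map $s\mapsto s+\lambda^*-\lambda(s)$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\lambda(s)=\lambda^*$. The remaining spectrum lies above $-c_1\nu/2-1$. So $U=U_0+\sum s_j\Phi_j$ has the required properties. ∎

## IV. A chain of wells

### A. Statement

Let $1\le K\le\nu^\alpha$. Define wells $I_j=[x_j-b,x_j+b]$, for $j=\pm1,\dots,\pm K$, by

$$x_1=6b,\qquad x_{j+1}=x_j+12b+\frac{(2j-1)b}{K},\qquad x_{-j}=-x_j.$$

Put $X=x_K+22b$, so that $X\le CK$.

**Proposition 2.** *Let $V_0$ be a smooth confining central potential with $2r^2(\mu_0-V_0)=\ell_c^2$ for $|x|\le X+5b$. Here $V_0,\mu_0,R$ may depend on $\nu$. Put*

$$V_1=V_0+\frac1{2r^2}\sum_jU_0(x-x_j).$$

*Assume that $V_1$ has at most $\nu^{C_0}$ levels below $\mu_0+\sqrt\eta/R^2$, with $C_0$ fixed. Then for large $\nu$ there are a smooth central $V$ and an energy $\mu$ such that:*

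*(a) $V-V_1$ is supported in $|x|\le X+b$, all $x$-derivatives of $r^2(V-V_1)$ (including the zeroth) are $O(\sqrt\eta)$, and $|\mu-\mu_0|\le\eta/R^2$;*

*(b) $2r^2(\mu-V)=\ell_c^2$ for $|x|\le5b$;*

*(c) Eq. (4) holds, where $N$ counts the levels with $z<-\eta^3$ and $M=K\sum_{m\ \mathrm{resonant}}g_d(\ell)$. The ground states with $N$, $N+M$ and $N+2M$ particles are unique.*

In the proof, $O^*(Y)$ denotes a quantity bounded by $Y\eta^{-C}$. The factor $\eta^{-C}$ absorbs powers of $\nu$, $e^{CK}$ and $\nu^{CK}$. Since $\alpha'<\frac12$, a negligible quantity stays negligible after multiplication by it.

Let $\zeta:\mathbb R\to[0,1]$ be smooth with uniformly bounded derivatives, equal to $1$ for $|x|\le X$ and $0$ for $|x|\ge X+b$. For a number $\theta\in[0,\eta]$ chosen below, set

$$V=V_0+\frac1{2r^2}\sum_jU(x-x_j)-\frac{\theta\zeta}{2R^2},\qquad\mu=\mu_0-\frac\theta{2R^2}.$$

Then (a) and (b) hold, and $h_m(\theta)=h_m(0)+\theta(1-\zeta)$. By the min–max principle, at most $\nu^{C_0}$ levels in total have $z\le\eta$.

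### B. Clearing the Fermi level

**Lemma 3.** *For a suitable $\theta$, the interval $[-\eta^3,\eta^3]$ contains at most $2K$ eigenvalues of $h_m$ if $m$ is resonant, and none otherwise.*

*Proof.* **Sectors $m<\ell_c$.** Let $u$ be a normalized eigenfunction with $|z|\le\eta^3$. On $|x|\le X+2b$ it solves $u''=-pu$, where

$$p=\ell_c^2-m^2-\sum_jU_0(x-x_j)+O(\sqrt\eta)\quad\text{in }C^1.$$

Thus $c\nu\le p\le C\nu^2$. The main term is unimodal on each well, so $\int|p'|/p\le CK\log\nu$. It follows that $u'^2+pu^2$ varies by a factor at most $\nu^{CK}$ on this interval.

On $[X+b,X+2b]$, interpolation bounds the integral of $u'^2+pu^2$ by $C\nu^2\int u^2$. So the mass of $u$ in $|x|\le X+b$ is at most $\nu^{CK}$ times its mass outside. Consequently

$$\frac{dz}{d\theta}=\langle u,(1-\zeta)u\rangle\ge\nu^{-CK}.$$

Each eigenvalue is nondecreasing in $\theta$. The values of $\theta$ for which one of these sectors has an eigenvalue in $[-\eta^3,\eta^3]$ therefore have total measure at most $2\eta^3\nu^{CK+C_0}=o(\eta)$.

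**The exterior.** Let $h_m^{\rm out}$ be the Dirichlet restriction of $h_m$ to $|x|>X+b$. Its eigenvalues are shifted by exactly $\theta$. By min–max, at most $\nu^{C_0}$ of them lie below $\eta$ at $\theta=0$, over all $m$. So outside another set of $\theta$ of measure $o(\eta)$, no $h_m^{\rm out}$ has spectrum in $[-\eta^2,\eta^2]$. Fix $\theta$ outside both exceptional sets.

**Sectors $m>\ell_c$.** Let $u$ again be normalized with $|z|\le\eta^3$. In $|x|\le X+5b$ and off the wells, $u''=Qu$ with $Q\ge c_1\nu/2$. By (B), $u$ is negligible in $H^1$ on the set of points of $|x|\le X+4b$ at distance at least $b$ from the wells.

Using cutoffs that vary only in this set, write $u=u_{\rm out}+\sum_ju_j$ up to a negligible error. Here $u_{\rm out}$ is supported in $|x|\ge X+3b$, and $u_j$ within $2b$ of $I_j$.

Since $(h_m^{\rm out}-z)u_{\rm out}$ is negligible, so is $u_{\rm out}$. If $T_j$ is the translate of $T$ to $x_j$, then $(T_j+\gamma_m^2)u_j$ equals $ze^{2x}u_j$ up to a negligible error. Hence

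$$\|(T_j+\gamma_m^2)u_j\|_2\le\eta^2.$$

If $m$ is not resonant, Lemma 1(b) gives $\|u_j\|_2\le\eta$. Then $\|u\|=o(1)$, a contradiction.

If $m$ is resonant, Lemma 1(a) shows that $u_j$ lies within $C\nu^2\eta^2$, in $L^2(dx)$, of a multiple of the eigenfunction of $T_j$. Cutting these eigenfunctions off at $|x|=X$, we find that $u$ lies within $\eta$ of a fixed space of dimension $2K$. If there are $n$ orthonormal such $u$, Bessel's inequality gives $n(1-\eta^2)\le2K$. So $n\le2K$. ∎

### C. The tunnelling matrix

Fix a resonant $m$ and write $\gamma=\gamma_m\asymp\nu$. Set

$$\varrho=e^{-10\gamma b},\qquad\varepsilon=e^{-\gamma b/K}.$$

Both are negligible. Let $\phi$ be the real normalized eigenfunction of $T$ at $-\gamma^2$. It is even or odd, and equals $\phi(b)e^{-\gamma(x-b)}$ for $x\ge b$.

We need a lower bound on $\phi(b)$. With $k_0^2=\gamma_*^2+1\ge|U+\gamma^2|$, the logarithmic derivative of $\phi'^2+k_0^2\phi^2$ is at most $2k_0\le4\gamma+2$ in modulus. The normalization then forces

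$$\phi(b)^2\ge c\,e^{-4\gamma b}.\tag{S1}$$

Write $\phi_j=\phi(\cdot-x_j)$ and $U_j=U(\cdot-x_j)$ for $j=\pm1,\dots,\pm K$. Let $\xi$ be a smooth cutoff equal to $1$ for $|x|\le X-b$ and $0$ for $|x|\ge X$. Put $n_j=\|\xi\phi_j\|$ and $e_j=\xi\phi_j/n_j$, so that $n_j^{\pm1}=O^*(1)$. On $|x|\le X$,

$$L_m\phi_j=\sum_{l\ne j}U_l\phi_j,\qquad|\phi_j(x)|\le C\nu\,e^{-\gamma\operatorname{dist}(x,I_j)}.$$

Distinct wells are at least $10b$ apart, and the support of $\xi'$ is at least $20b$ from every well. Hence

$$\langle e_i,e_j\rangle=\delta_{ij}+O^*(\varrho),\qquad\|h_me_j\|=O^*(\varrho),$$

$$n_in_j\langle e_i,h_me_j\rangle=\sum_{l\ne j}\int\phi_iU_l\phi_j+O^*(\varrho^2).$$

Each term of the sum is $O^*(\varrho^2)$ unless $l=i$ and the wells $i,j$ are neighbours. In that case, let $D$ be the distance between them. Since $U_i\phi_i=\phi_i''-\gamma^2\phi_i$, and $\phi_j''=\gamma^2\phi_j$ on $I_i$,

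$$\int\phi_iU_i\phi_j=\big(\phi_i'\phi_j-\phi_i\phi_j'\big)\Big|_{x_i-b}^{x_i+b}=\mp2\gamma\phi(b)^2e^{-\gamma D}.$$

The sign depends only on the parity of $\phi$.

Let $\Pi$ be the spectral projector of $h_m$ on $[-\eta^3,\eta^3]$. By (C) and Lemma 3, the vectors $\Pi e_j$ form a basis of its range. Symmetric orthonormalization gives a basis $e_j+O^*(\varrho)$, in which the matrix of $h_m$ is $\langle e_i,h_me_j\rangle+O^*(\varrho^2)$.

Put $\tau=2\gamma\phi(b)^2\varrho$. By (S1), $\varrho^2/\tau\le Ce^{-6\gamma b}\le C\varepsilon^{2K}$. The matrix is therefore

$$\mp\tau\big(J+O^*(\varepsilon^{2K})\big),\qquad J=\mathsf n^{-1}J_0\,\mathsf n^{-1},\qquad\mathsf n=\operatorname{diag}(n_j).\tag{S2}$$

Here $J_0$ is symmetric. Its only nonzero entries are $1$ on the bond $(-1,1)$ and $\varepsilon^{2j-1}$ on the bonds $(j,j+1)$ and $(-j,-j-1)$.

### D. The rainbow and the counting statistics

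The matrix $J_0$ is the rainbow chain of [10]. To handle the weights $\mathsf n$ and growing $K$, we carry out its decimation as an exact congruence.

Let $\delta_j$ be the coordinate vectors, and define

$$\mathbf a_{\pm1}=\delta_{\pm1},\qquad\mathbf a_{\pm(j+1)}=\delta_{\pm(j+1)}+(-1)^j\varepsilon\,\mathbf a_{\mp j}.$$

For $|i|\le j$, the product $\delta_{\pm(j+1)}\cdot J_0\mathbf a_i$ equals $\varepsilon^{2j-1}$ if $i=\pm j$, and $0$ otherwise. Induction on $j$ then gives

$$\mathbf a_j\cdot J_0\mathbf a_{-j}=(-1)^{j-1}\varepsilon^{2j-2}\quad(j\ge1),\qquad\mathbf a_i\cdot J_0\mathbf a_{i'}=0\quad(i'\ne-i).$$

Since $|\mathbf a_i-\delta_i|\le2\varepsilon$, we obtain $J=\mathsf B^TJ_\infty\mathsf B$ with $\mathsf B=1+O^*(\varepsilon)$. The matrix $J_\infty$ couples only $j$ with $-j$. Its eigenvectors are $(\delta_j\pm\delta_{-j})/\sqrt2$, and its eigenvalues are $\pm\beta_j$, where

$$\beta_j=\frac{\varepsilon^{2j-2}}{n_jn_{-j}},\qquad\frac{\beta_{j+1}}{\beta_j}=O^*(\varepsilon^2).$$

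Ostrowski's theorem [12] states that each ordered eigenvalue of $\mathsf B^TJ_\infty\mathsf B$ equals the corresponding eigenvalue of $J_\infty$ times a factor between the extreme eigenvalues of $\mathsf B^T\mathsf B$. The error in (S2) is $O^*(\varepsilon^2)\beta_K$. So the bracket in (S2) has eigenvalues $\pm\beta_j(1+O^*(\varepsilon))$.

If $\mathbf v$ is a unit eigenvector of that bracket with eigenvalue $\beta$, then

$$(J_\infty-\beta)\mathsf B\mathbf v=O^*(\varepsilon)\,|\beta|.$$

All eigenvalues of $J_\infty$ but one are at distance at least $|\beta|/2$ from $\beta$. So $\mathbf v$ lies within $O^*(\varepsilon)$ of the corresponding eigenvector.

It follows that $h_m$ has exactly $K$ negative and $K$ positive eigenvalues in $[-\eta^3,\eta^3]$. Their eigenfunctions are $(e_j\pm e_{-j})/\sqrt2$ up to negligible errors. Each $j$ contributes one level of each sign.

Counting spherical harmonics, the window thus contains $M$ negative and $M$ positive levels and nothing else. This gives the uniqueness statements. With $N+n$ particles, exactly $\min(n,2M-n)$ of the pairs are singly occupied.

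Up to negligible errors, $\mathbf 1_{r<R}e_j$ equals $e_j$ for $j<0$ and $0$ for $j>0$. Also, each $e_j$ is orthogonal to the first $N$ orbitals up to a negligible error. Hence $\mathbb A_{N+n}$ differs negligibly in norm from the direct sum of:

- the matrix $\mathbb A_N$;
- a $1\times1$ block equal to $\frac12$ for each singly occupied pair;
- a $2\times2$ projection for each doubly occupied pair.

These matrices have size at most $\nu^{C_0}$. Weyl's inequality and the Hölder continuity of $f$ give (4), which proves Proposition 2. ∎

## V. Smooth potentials

### A. Proof of Theorem 2

Take $k=1$, $\sigma=\frac12$, $b=4$, $R=1$ and $A=e^{X+5b}$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Define

$$\tilde v=A^2-\frac1{8r^2}+\frac{\chi(r/2A)}{A^2},\qquad v_0=\frac{r^2}2+\big[\chi(Ar)-\chi(r/4A)\big]\Big(\tilde v-\frac{r^2}2\Big),\tag{S3}$$

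and put $V_0=\Lambda^2v_0$ and $\mu_0=\Lambda^2A^2$.

We have $\tilde v>r^2/2$ on $[1/2A,1/A]$ and $\tilde v<r^2/2$ on $[2A,4A]$, so $v_0'>0$ for $r>0$. On $[1/A,A]$ we have $2r^2(\mu_0-V_0)=\Lambda^2/4=\ell_c^2$.

The function $\mu_0+\sqrt\eta-V_1$ is negative for $r\ge2A$ and at most $C\Lambda^2\min(r^{-2},A^2)$ elsewhere. Apply Neumann bracketing to the ball $r<1/A$ and to $O(K)$ dyadic annuli. By scaling, each holds $O(\nu^d)$ levels. So the total is $O(K\nu^d)$, and Proposition 2 applies. On $[1/A,A]$ we have $\mu-V\ge c\Lambda^2/r^2$, and Dirichlet bracketing gives $N\ge cK\nu^d$.

The resonant sectors are those with $\frac{\sqrt7}4\Lambda\le m\le\nu$, which gives the stated $M$. The condition $V'>0$ is equivalent to $W'-2W>0$. On $|x|\le X+5b$ this holds with margin $c\Lambda^2$, by $|w'|<2w$ and Proposition 2(a). Elsewhere $V=V_0$.

Statement (i) follows from Proposition 2 and (D). Statements (ii) and (iii) follow from (S3) and Proposition 2(a), since the gas lies in $r<2A$ and $V_1/\Lambda^2$ depends only on $K$. ∎

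### B. Proof of Theorem 3

We use the following stability property. Fix a smooth increasing confining potential, and change it only for $r\ge r_*$, keeping it increasing and confining. Eigenfunctions below any fixed energy are exponentially small near and beyond $r_*$ for both potentials. After a cutoff, they are quasimodes for each other. So as $r_*\to\infty$, these eigenvalues and their isolated spectral projectors converge to the original ones, uniformly over all such changes.

We build $V$ in stages. Stage $i$ applies Proposition 2 with a parameter $\nu_i\to\infty$ and modifies the previous potential only beyond a radius $r_*$. Each such radius is taken so large that all later stages together preserve the spectral gaps at $N_i$ and $N_i+M_i$. We also require that they move the relevant rescaled levels, and the eigenvalues of the two overlap matrices, by less than $e^{-\nu_i}$. The final potential then satisfies

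$$F_f(N_i+M_i)-F_f(N_i)=M_if(\tfrac12)+o(1).\tag{S4}$$

At each stage, use $V_0(r)=\Lambda^2R^{-2}v_0(r/R)$ and $\mu_0=\Lambda^2A^2/R^2$. In the region $r\le R/A$, replace the rescaled harmonic term in (S3) by the potential of the previous stage, starting from $r^2/2$. The level count of Sec. V A remains valid because this potential is nonnegative.

**(a)** Fix $K$ and take $R=\sqrt\Lambda$. The rescaled harmonic term is then exactly $r^2/2$. Each stage changes it only on the annulus $R/2A\le r\le4AR$. For large $\nu_i$, this annulus lies beyond $r_*$ and beyond all earlier annuli.

The derivative bounds follow by scaling from the fixed shape and Proposition 2(a). Eq. (S4) gives the claim with $N_i'=N_i+M_i$ and

$$B_1=\frac{2^dK}{\Gamma(d)}\Big[1-\big(\tfrac7{16}\big)^{\frac{d-1}2}\Big],$$

which exceeds $B_0$ for large $K$.

**(b)** Choose $r_*$ first. Then take $\nu$ large, $K=\lfloor\nu^\alpha\rfloor$ and $R=2Ar_*$. On $[r_*,2r_*]$, the rescaled $\tilde v$ is at least $\Lambda^2/8r_*^2$. For large $\nu$ this exceeds the previous potential, so $V_0$ is strictly increasing.

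For the variance and the entropies, $F_f(N_i)\ge0$. So (S4) gives $F_f(N_i+M_i)\ge c\nu_i^{d-1+\alpha}$. Finally, $N_i+M_i\asymp\nu_i^{d+\alpha}$ and $\ell_c\asymp\nu_i$. ∎

### C. Proof of Theorem 4

We construct smooth confining shapes $v_i$, with $v_i'>0$ for $r>0$, and energies $\bar\mu_i$ such that

$$2r^2(\bar\mu_i-v_i)=1\quad\text{near }r=1.\tag{S5}$$

Start from any such pair. Given $(v_i,\bar\mu_i)$, take $K=1$, so that $X+5b=33b$. Choose $b<1/100$ so that (S5) holds on $|x|\le33b$, and set $\sigma^2=1-(b/4k)^2$. As $k\to\infty$, $t(x)\to1-16x^2/b^2$ smoothly on bounded sets. So $t(b/2)\le-\frac15$ for large $k$.

Apply Proposition 2 with $\hbar=1/\ell_c$, $V_0=v_i/\hbar^2$ and $\mu_0=\bar\mu_i/\hbar^2$. Inserting the wells changes the shape by

$$\hbar^2(V_1-V_0)=-\frac{\sigma^{-2}-1}{2r^2}\sum_\pm G\big(t(x\mp6b)\big).$$

This is independent of $\nu$ and tends to zero in every $C^j$ norm as $k\to\infty$. Fix $k$ large. The counting hypothesis then follows from Weyl's law.

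Next take $\nu$ large. The further correction in Proposition 2(a) becomes arbitrarily small. Also $M\ge c_i\hbar^{1-d}$ with $c_i>0$ independent of $\nu$, so $M\ge\omega(\hbar)\hbar^{1-d}$. We may also require the eigenvalue errors in Sec. IV D to be below $\nu^{-i}$, and $N+2M\le\nu^{d+1}$. Put $v_{i+1}=\hbar^2V$ and $\bar\mu_{i+1}=\hbar^2\mu$. By Proposition 2(b), (S5) holds again on a smaller neighbourhood.

The increments are supported in a fixed annulus, and the $i$th can be made as small as we wish in $C^i$. At each of the finitely many earlier values of $\hbar$, the eigenvalues and isolated spectral projectors depend continuously on the potential in the supremum norm. We can therefore choose the increments so that $\bar\mu_i$ converges, $v_i$ converges to a smooth strictly increasing $v$, and the gaps and (S4) persist at every stage. The claim about $\ell_c$ follows from (S5) and (D). ∎
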